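# Bistability and Age of Information in Static Continuous-Time Poisson Networks: The Critical Path-Loss Exponent Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of information (AoI) of a large random-access network is usually computed from a fixed-point equation for the success probability. For Poisson networks with unit-size buffers, this equation can have two stable roots over an interval of arrival rates, but it rests on a high-mobility assumption. We ask whether a network that stays in place can have two steady states. We consider ALOHA with unit-size buffers and Rayleigh fading. Receivers are fixed at Poisson points, link orientations are redrawn in every slot, and updates are long, so that the buffers evolve in continuous time. With no decoupling approximation, we prove that this network is bistable for some density, access probability and arrival rate if and only if the path-loss exponent satisfies $2<\alpha\le3$. For $\alpha>3$, the steady state is always unique and the peak AoI is continuous in the arrival rate. For $2<\alpha<3$, any load above 4 produces a jump of the peak AoI once the network is dense enough, and no load below 4 does. For $\alpha=3$, every sufficiently large load produces a jump. For every $\alpha$, at most countably many arrival rates are bistable.

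## I. Introduction

A monitor in the Internet of Things acts on the last report it has received. The age of information (AoI) [1] measures how old that report is. When many sensors share a channel, their ages are coupled through a feedback loop: a sensor that holds an update interferes with its neighbors, which then hold their own updates for longer.

This loop has long been known to make ALOHA bistable [2]. For Poisson bipolar networks with unit-size buffers, Sun *et al.* [3] derived a fixed-point equation for the success probability and used it to optimize the peak AoI. They found that the equation can have two stable roots once the load $\lambda cR^2q$ exceeds 4. Zhao *et al.* [4] found the same behavior under age-threshold ALOHA and adjusted their designs to it. Both works assume high mobility, which removes all spatial correlation between buffers.

For static networks, the AoI has been studied through decoupling approximations [5] and bounds [6]. The passage from zero to infinite mobility was examined in [7]. For queues on a grid with finite-range interference, a uniqueness theorem was proved under a moment condition in [8]. These results do not tell us whether a static Poisson network can have two steady states, or whether a small change of traffic can make its AoI jump.

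A parallel question arises for magnets in a random field. Imry and Ma [9] argued, and Aizenman and Wehr [10] proved, that frozen disorder removes discontinuous transitions in the plane when interactions decay like $r^{-\alpha}$ with $\alpha>3$. Ding, Huang and Maia [11], building on [12], [13], proved that the transition survives for $2<\alpha\le3$ in the lattice Ising model with centered Gaussian fields. Their work is the closest to ours. It relies on a symmetry that exchanges the two phases, as does the general framework of [14]. A network has no symmetry between busy and idle links, so even the location of a transition is unknown in advance.

In this paper, we settle the question for a static, continuous-time version of the model of [3]. With unit-size buffers, this model is exactly reversible, and the receiver locations act as frozen disorder. We show that it can be bistable if and only if $\alpha\le3$. For $\alpha<3$, the load threshold 4 of [3] is exact in dense networks. For $\alpha>3$, bistability is absent at every load. Uniqueness follows from a Poisson version of the argument of [10]. The main work is to prove bistability without symmetry. For $\alpha<3$, we bound the fluctuations of the backlog in large windows, uniformly through the transition. For $\alpha=3$ and large load, we use a continuity argument in the size of the network.

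Section II describes the model. Section III characterizes the steady states, and Section IV treats the peak AoI. Sections V and VI discuss the results and conclude. All proofs are in the appendices.

## II. System Model and Preliminary Analysis

The receivers form a Poisson point process $\Phi=\{Y_i\}$ of density $\lambda$ on $\mathbb R^2$ and never move. Transmitter $i$ lies at distance $R$ from $Y_i$, in a uniform direction that is drawn independently in each slot. Link $i$ is *busy* ($x_i=1$) if its unit-size buffer holds an update, and *idle* ($x_i=0$) otherwise. Updates that arrive at a busy link are dropped. A busy link transmits with probability $q\in(0,1]$ in each slot.

### A. Signal-to-Interference-plus-Noise Ratio

As in [3], the path loss is $r^{-\alpha}$ with $\alpha>2$, the fading gains are independent unit exponentials, and the normalized noise power is $\gamma^{-1}$. A slot is decoded if its SINR exceeds $\theta$. Put $K=\theta R^\alpha/\gamma$ and

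$$w(z)=\mathbb E\frac{\theta R^\alpha}{\theta R^\alpha+|z+R\mathbf e|^\alpha},\qquad J(z)=-\ln(1-qw(z)),$$

where $\mathbf e$ is a uniform unit vector. Write $J_{ij}=J(Y_i-Y_j)$. Given $\Phi$ and $x$, a transmission on link $i$ is decoded with probability

$$p_i(x)=e^{-K}\prod_{j\ne i}\big(1-qx_jw(Y_j-Y_i)\big)=e^{-K-I_i(x)},\qquad I_i(x)=\sum_{j\ne i}J_{ij}x_j .$$

We regard $\theta,R,\gamma$ as fixed.

### B. Buffer Dynamics

We study the continuous-time process in which

$$x_i:0\to1\ \text{ at rate }\xi,\qquad x_i:1\to0\ \text{ at rate }qp_i(x).\tag{1}$$

These are the rates for long updates. Suppose that a decoded slot completes an update with probability $\delta$, that updates arrive with probability $\delta\xi$ per slot, and that a time unit has $1/\delta$ slots. Then (1) is obtained as $\delta\to0$. The protocol of [3] has $\delta=1$.

Define the *load* $\beta$ and two reparametrizations of the arrival rate $\xi>0$:

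$$\beta=\lambda\int J,\qquad h=\ln\frac\xi q+K,\qquad \eta=\frac h\beta+\frac12 .$$

Since $\int w=cR^2$ with $c=\pi\theta^{2/\alpha}\Gamma(1+\frac2\alpha)\Gamma(1-\frac2\alpha)$, we have $\beta\ge\lambda cR^2q$ and $\beta=\lambda cR^2q\,(1+O(q))$.

The counterpart of the fixed-point equation of [3] is $p=e^{-K-\beta\rho}$ with $\rho=\xi/(\xi+qp)$. Its solutions $\rho$ are the critical points of

$$f(\rho)=\eta\rho-\tfrac12\rho(1-\rho)+S(\rho)/\beta,$$

where $S$ is the binary entropy in nats. For $\beta>4$, there are three solutions on an interval of $\eta$ around 0. At $\eta=0$, the maximizers of $f$ are $\rho_L<\frac12$ and $\rho_A=1-\rho_L$. They correspond to the roots $p_L$ and $p_A$ of [3].

### C. Performance Metric

The peak AoI of a link is the long-run average of its age just before deliveries. The network peak AoI $A_p$ is the spatial average of these values, with each link weighted by its delivery rate.

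## III. Steady States

**Lemma 1.** *For almost every $\Phi$, the process (1) is well defined. Started from $x\equiv b$, with $b\in\{0,1\}$, it converges in law to a stationary law $\mu^b$. Every limit law, from any initial state, lies stochastically between $\mu^0$ and $\mu^1$. Let*

$$\rho^b=\lambda^{-1}\,\mathbb E\sum_{Y_i\in[0,1)^2}\mu^b(x_i)$$

*be the fraction of busy links.*

1. *If $\rho^0=\rho^1$, then almost surely $\mu^0=\mu^1$. Otherwise, almost surely $\mu^0(x_i)<\mu^1(x_i)$ for every $i$.*
2. *As functions of $\xi$, both fractions are nondecreasing, $\rho^0$ is left-continuous, and $\rho^1$ is right-continuous. They differ at no more than countably many points.*

*Proof:* See Appendix A.

We call the network *monostable* if $\rho^0=\rho^1$, and *bistable* otherwise. By Lemma 1, the interval of bistability predicted by the fixed-point equation does not exist in this model. The next three theorems determine whether any bistability remains.

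**Theorem 1.** *If $\alpha>3$, or if $\beta<4$, the network (1) is monostable at every arrival rate.*

*Proof:* See Appendix B.

**Theorem 2.** *Let $2<\alpha<3$, $\beta_0>4$ and $\varepsilon>0$. There is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$ and every $q$ with $\beta\ge\beta_0$, the network (1) is bistable at some arrival rate $\xi_c$. At this rate,*

$$|\eta|\le\varepsilon,\qquad|\rho^0-\rho_L|\le\varepsilon,\qquad|\rho^1-\rho_A|\le\varepsilon .$$

*Proof:* See Appendix C.

**Theorem 3.** *Let $\alpha=3$ and $0<\varepsilon<\frac12$. There is $\beta_1$ such that, for all $\lambda$ and $q$ with $\beta\ge\beta_1$, the network (1) is bistable at some arrival rate $\xi_c$. At this rate, $|\eta|\le\varepsilon$, $\rho^0\le\varepsilon$ and $\rho^1\ge1-\varepsilon$.*

*Proof:* See Appendix D.

**Corollary 1.** *The network (1) is bistable for some $(\lambda,q,\xi)$ if and only if $\alpha\le3$.*

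The threshold comes from the comparison made in [9]. The number of links in a square of side $\ell$ fluctuates by order $\ell$. The interference that crosses the boundary of the square is of order $\ell^{4-\alpha}$ for $\alpha<3$, $\ell\ln\ell$ for $\alpha=3$, and $\ell$ for $\alpha>3$. Only in the first two cases can the surroundings impose their state on the square.

## IV. Peak Age of Information

**Lemma 2.** *Started from $x\equiv b$, the network has peak AoI*

$$A_p^b=\frac{1+\rho^b}{\xi(1-\rho^b)}.\tag{2}$$

*Almost surely, the same formula holds for link $i$ with $\mu^b(x_i)$ in place of $\rho^b$. In a monostable network, these values are attained from every initial state.*

*Proof:* See Appendix E.

In a bistable network, therefore, the peak AoI of every link depends on the initial backlog.

**Theorem 4.** *The peak AoI of the network (1) has the following properties.*

1. *If $\alpha>3$ or $\beta<4$, it is independent of the initial state and continuous in $\xi$.*
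2. *Under the hypotheses of Theorem 2 or Theorem 3, it jumps upward from $A_p^0(\xi_c)$ to $A_p^1(\xi_c)$ as $\xi$ crosses $\xi_c$. If $2<\alpha<3$ and $\lambda\to\infty$ at a fixed load $\beta>4$, then*
$$\frac{A_p^1(\xi_c)}{A_p^0(\xi_c)}\to\frac{(2-\rho_L)(1-\rho_L)}{\rho_L(1+\rho_L)}.\tag{3}$$
3. *Let $\alpha>2$, and let $\lambda\to\infty$ with $\beta\ge5$ and $\eta\ne0$ fixed. If $\rho_*$ is the maximizer of $f$, then for both $b$,*
$$\frac{A_p^b}{\lambda cR^2e^K}\to\frac{e^{\beta\rho_*}(1+\rho_*)}{\beta\rho_*}.\tag{4}$$
*The infimum of this limit over $\eta$ is approached only as $\eta\uparrow0$.*

*Proof:* See Appendix E.

## V. Discussions

By part 3 of Theorem 4, the best arrival rate in the dense limit with load at least 5 lies at the transition, $\xi\approx qe^{-K-\beta/2}$. The nature of the transition thus matters at the point where one would choose to operate. For $\alpha<3$, the factor (3) is about 9.6 at load 5 and about 89 at load 8. For $\alpha>3$, the network passes continuously through all intermediate values. The exponent $\alpha=3$, used in the numerical examples of [3], is the last one at which a jump is possible.

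The proofs use reversibility, which comes from the continuous-time limit and the redrawn orientations. They do not cover the slotted chain with $\delta=1$. They also leave open the load $\beta=4$ for $\alpha\le3$, and moderate loads above 4 for $\alpha=3$. Theorem 1 does not bound the time needed to reach the steady state.

## VI. Conclusion

We analyzed a static, continuous-time ALOHA network with unit-size buffers without decoupling its queues. It can have two steady states, and a discontinuous peak AoI, exactly when the path-loss exponent is at most 3. The fixed-point equation cannot detect this threshold, because at a given load it does not depend on the tail of the path loss.

## Appendix A: Proof of Lemma 1

*Conventions.* Positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $\alpha,\theta,R$. We identify $x$ with its set of busy links, and write $\Phi_U$ for the links with receivers in $U$. For disjoint sets of links, $J(D,D')$ is the sum of $J_{ij}$ over $D\times D'$. The sum over unordered pairs in $D$ is $J(D)$.

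Let $k=J/\int J$, so that $J=(\beta/\lambda)k$. Since $\sup w<1$, we have $\beta\le C\lambda$ and, uniformly in $q$,

$$\kappa\le(1+|z|)^{\alpha}k(z)\le C,\qquad|\nabla k(z)|\le C(1+|z|)^{-\alpha-1},\qquad k(z)=a_q|z|^{-\alpha}+O(|z|^{-\alpha-1}),\tag{5}$$

where $\kappa\le a_q\le C$. Put $k(U,U')=\int_U\int_{U'}k(y-z)\,dz\,dy$ and $\operatorname{Per}(U)=k(U,U^c)$. The boundary interaction $\partial_\Lambda=J(\Phi_\Lambda,\Phi_{\Lambda^c})$ has mean $\beta\lambda\operatorname{Per}(\Lambda)$. A square of side $\ell$ has $\operatorname{Per}\le\int k(z)\min(\ell^2,2\ell|z|)\,dz$. This is $o(\ell^2)$, and it is $O(\ell)$ if $\alpha>3$.

*Construction.* Give each link an arrival clock of rate $\xi$ and a service clock of rate $qe^{-K}$. At a service ring of $i$, name each $j\ne i$ a blocker independently with probability $qw(Y_j-Y_i)$. Link $i$ becomes idle unless some blocker is busy.

Trace blockers backward from a typical link for a time $t$. By the Mecke formula [21], the mean number of chains of $n$ distinct further links is at most $(\lambda cR^2t)^n/n!$. Hence each $x_i(t)$ depends on finitely many links, which defines the process. The construction is monotone in the initial state and in the arrival clocks.

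Now freeze the links outside a bounded set $\Lambda$ at the value $b$. By (1), the remaining finite chain satisfies detailed balance with

$$\mu^b_\Lambda(x)=\exp\{H_\Lambda(x)+bJ(x,\Phi_{\Lambda^c})\}/Z^b_\Lambda,\qquad H_\Lambda(x)=h|x|+J(x).$$

By monotonicity, $\mu^0_\Lambda$ increases and $\mu^1_\Lambda$ decreases with $\Lambda$. Their limits $\mu^b$ are translation covariant, and are stationary by finite dependence. Every trajectory lies between two frozen chains, which gives the bounds on limit laws. The trajectory from $x\equiv b$ lies between a frozen chain and the stationary process with law $\mu^b$, so it converges to $\mu^b$.

Starting from $x\equiv b$ at time $-t$ and letting $t\to\infty$ gives a sample of $\mu^b$. It is a limit in probability of local, covariant functions of the points and clocks. The joint law of $(\Phi,x)$ is therefore spatially ergodic.

*Part 1.* Ordered laws with equal one-link marginals coincide. If $\rho^0<\rho^1$, then $\mu^0\ne\mu^1$ almost surely, by ergodicity of $\Phi$. We have $\mu^b(x_i)=\mu^b\big((1+e^{-h-I_i})^{-1}\big)$. This integrand is strictly increasing in every $x_j$ with $j\neq i$, so a strict inequality at one link gives it at all links.

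*Part 2.* The functions $\rho^0$ and $\rho^1$ are a supremum and an infimum, respectively, of continuous nondecreasing functions. This gives monotonicity and one-sided continuity. Let $F_\Lambda=\ln(Z^1_\Lambda/Z^0_\Lambda)$. Then

$$0\le F_\Lambda\le\partial_\Lambda,\tag{6}$$

and $\frac d{dh}\mathbb EF_\Lambda\ge\lambda|\Lambda|(\rho^1-\rho^0)$. Integrating and letting $\Lambda$ grow shows that $\rho^0=\rho^1$ for almost every $h$. They therefore agree at all common continuity points. ∎

## Appendix B: Proof of Theorem 1

*The case $\alpha>3$.* We follow the strategy of [10]. Adding a link at $y\in\Lambda$ multiplies $Z^b_\Lambda$ by $1+e^h\mu^b_\Lambda(e^{I_y})$, where $I_y=\sum_jJ(y-Y_j)x_j$ includes the frozen links. By monotonicity, $F_\Lambda$ increases by at least

$$\Delta(y)=\min\left\{1,\ \ln\frac{1+e^h\mu^1(e^{I_y})}{1+e^h\mu^0(e^{I_y})}\right\}.$$

Suppose the network is bistable. Then $\Delta$ is a stationary ergodic field with mean $d>0$.

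Let $\Lambda$ be a square of side $\ell$. Let $\mathbb E_t$ refer to the Poisson process with density $\lambda+t/\ell$ in $\Lambda$ and $\lambda$ outside. Its likelihood ratio with respect to the original process has second moment $e^{t^2/\lambda}$. By the mean ergodic theorem and the Cauchy–Schwarz inequality, $\ell^{-2}\mathbb E_t\int_\Lambda\Delta\to d$, uniformly for $0\le t\le T$.

The derivative of a Poisson expectation with respect to the density is the integral of the mean effect of one added point [21, Ch. 19]. Therefore

$$\mathbb E_TF_\Lambda\ge\frac1\ell\int_0^T\mathbb E_t\int_\Lambda\Delta(y)\,dy\,dt=(Td+o(1))\,\ell .$$

On the other hand, (6) gives $\mathbb E_TF_\Lambda\le C\beta(\lambda+T/\ell)\ell$. Hence $Td\le C\beta\lambda$ for every $T$, a contradiction.

*The case $\beta<4$.* We use a recursion of Weitz [20]. Consider a finite system with individual fields $h_j$, and order the links other than $i$. Writing the mean of $\prod_je^{J_{ij}x_j}$ as a telescoping product shows that the log-odds of $x_i$ equal

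$$h_i+\sum_{j\ne i}\ln\frac{1+e^{r_j+J_{ij}}}{1+e^{r_j}} .$$

Here $r_j$ is the log-odds of $x_j$ in the system without $i$ in which each link $l$ preceding $j$ has field $h_l+J_{il}$. The $j$th term is $(J_{ij}/4)$-Lipschitz in $r_j$.

Passing from $\mu^0_\Lambda$ to $\mu^1_\Lambda$ raises each $h_j$ by $J(j,\Phi_{\Lambda^c})$. By induction, the log-odds of $x_i$ change by at most $4\sum\prod(J_{jl}/4)$. The sum runs over self-avoiding paths from $i$ that end outside $\Lambda$, and the product runs over their edges. For a typical link, the sum over all self-avoiding paths has mean $\sum_n(\beta/4)^n<\infty$. The bound therefore tends to zero as $\Lambda$ grows. ∎

## Appendix C: Proof of Theorem 2

In this appendix $\lambda,\beta\ge1$, and constants may also depend on an upper bound for $|\eta|$. Expectations and the $L^2$ norm $\|\cdot\|$ include $x\sim\mu^b$, for either $b$. A *cell* is a unit square of the integer grid. Let $\Lambda$ grow along dyadic squares, and put

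$$P=\lim\frac{\mathbb E\ln Z^0_\Lambda}{\beta\lambda|\Lambda|}.$$

The limit exists because $J\ge0$ makes $\ln Z^0$ superadditive. On $\Lambda$, the law $\mu^b$ has density at most $e^{\partial_\Lambda}$ with respect to $\mu^0_\Lambda$. Jensen's inequality thus gives, for any function $G$ of the links and states in $\Lambda$,

$$\beta\lambda\,\mathbb EG\le\mathbb E\ln\sum_xe^{H_\Lambda+\beta\lambda G}-\beta\lambda|\Lambda|P+o(|\Lambda|).\tag{7}$$

Tile the plane by squares $B$ of dyadic side $\ell\ge2$, and write $[v]_B$ for the average of a function $v$ over $B$. Also divide each cell into small squares of side $1/m$, where $m=\lfloor\lambda^{1/4}\rfloor$. On each small square, let $\sigma$ be the fraction of its links that are busy, with $\sigma=0$ if it has none. Let $\nu$ be its number of links divided by $\lambda/m^2$. Then $\|\nu-1\|\le\lambda^{-1/4}$.

The first lemma is an estimate of Lebowitz–Penrose type [15].

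**Lemma 3.** *For every $\alpha>2$, with $f^*=\max f$,*

$$\mathbb E[f^*-f(\sigma)]_B+\ell^{2-\alpha}\,\mathbb E\big[(\sigma-[\sigma]_B)^2\big]_B\le C\lambda^{-1/4}.$$

*Proof.* In $H_\Lambda$, replace $k(Y_i-Y_j)$ by its average over the two small squares, add the diagonal terms, and replace $\nu$ by 1. By (5), up to an error that does not depend on $x$ and has mean at most $C\lambda^{-1/4}|\Lambda|$,

$$\frac{H_\Lambda}{\beta\lambda}\le\int_\Lambda\Big(\frac h\beta\sigma+\frac{\sigma^2}2\Big)-\frac14\iint_{\Lambda^2}k(y-z)\big(\sigma(y)-\sigma(z)\big)^2 .$$

The double integral is at least $\kappa\ell^{2-\alpha}\sum_B\int_B(\sigma-[\sigma]_B)^2$. A given profile $\sigma$ comes from at most $\exp\{\lambda\int(S(\sigma)+|\nu-1|)\}$ states. The logarithm of the number of profiles has mean at most $m^2|\Lambda|\ln(1+\lambda/m^2)\le\lambda^{3/4}|\Lambda|$.

Take $G=\sum_B\int_B\{f^*-f(\sigma)+\kappa\ell^{2-\alpha}(\sigma-[\sigma]_B)^2\}$. The first term on the right of (7) is then at most $\beta\lambda|\Lambda|(f^*+C\lambda^{-1/4})$. Finally, the Gibbs variational principle with independent Bernoulli states gives $P\ge f^*$. ∎

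Lemma 3 allows large patches with $\sigma\approx\rho_L$ to alternate with large patches with $\sigma\approx\rho_A$. The next lemma excludes this when $\alpha<3$. On each cell, let $u$ and $n$ be the numbers of busy links and of all links, divided by $\lambda$.

**Lemma 4.** *If $2<\alpha<3$, there is $\delta=\delta(\alpha)>0$ such that $\|[u]_B-\rho^b\|\le C\ell^{-\delta}$.*

*Proof.* Put $s=\alpha-2\in(0,1)$. We compare the network with independent squares, each surrounded by its mirror images. The positivity behind this comparison is the reflection positivity of power laws [16].

*Step 1: A reference kernel.* Let $g$ be the Green function of $1-\Delta$ on $\mathbb R^2$. It is a radial probability density with a logarithmic singularity, exponential decay and an integrable gradient. Put $g_\omega(z)=\omega^2g(\omega z)$ and

$$k_0(z)=a\int_0^1\omega^{s-1}g_\omega(z)\,d\omega=a|z|^{-\alpha}\int_0^{|z|}t^{s+1}g(t)\,dt,$$

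with $a$ chosen so that $k_0(z)\sim a_q|z|^{-\alpha}$. Then $k_0$ is integrable, $k_0\le C|z|^{-\alpha}$, and $|\nabla k_0|\le C|z|^{-\alpha-1}$.

By (5), $k(Y_i-Y_j)$ differs from the average of $k_0$ over the two cells by at most $C(1+|Y_i-Y_j|)^{-\alpha-1}$. This bound has a finite first moment. Hence

$$H_\Lambda=\sum_BH_B+\frac{\beta\lambda}2\sum_{B\ne B'}\int_B\int_{B'}u(y)k_0(y-z)u(z)+\mathcal R,\qquad\mathbb E\max_x|\mathcal R|\le C\beta\lambda|\Lambda|/\ell.\tag{8}$$

*Step 2: Reflection increases the energy.* For a function $v$ on $B$, let $\tilde v$ be its extension to the plane by repeated reflection in the sides of $B$. Define the quadratic form

$$\mathcal M(v)=\frac12\int_B\int_{B^c}v(y)k_0(y-z)\tilde v(z).$$

Set $u=0$ outside $\Lambda$. Let $\varphi=g_\omega*u$. On each $B$, let $\psi$ be the convolution of $g_\omega$ with the reflected extension of $u|_B$. Both functions solve $(1-\omega^{-2}\Delta)v=u$, the first on the plane and the second on each square with Neumann conditions.

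Consider the form $\mathcal D(v,v')=\sum_B\int_B(vv'+\omega^{-2}\nabla v\cdot\nabla v')$. The weak equations give $\mathcal D(\psi,\psi)=\int u\psi$ and $\mathcal D(\psi,\varphi)=\mathcal D(\varphi,\varphi)=\int u\varphi$. Since $[\psi]_B=[u]_B$,

$$\int u(\psi-\varphi)=\mathcal D(\psi-\varphi,\psi-\varphi)\ge\ell^2\sum_B[u-g_\omega*u]_B^2.\tag{9}$$

Applied to a function supported in one square, this identity shows that $\mathcal M\ge0$. Also $\mathcal M(v)\le C\int_Bv^2$, because the Neumann solution operator is a contraction.

Let $G=\frac a2\int_0^1\omega^{s-1}\int u(\psi-\varphi)\,d\omega$. Then (8) reads $H_\Lambda+\beta\lambda G=\sum_B(H_B+\beta\lambda\mathcal M(u|_B))+\mathcal R$. By (7), (9) and Fatou's lemma, with $u$ now defined on the whole plane,

$$\int_0^1\omega^{s-1}\|[u-g_\omega*u]_B\|^2d\omega\le C\Big(\hat P-P+\frac C\ell\Big),\qquad\hat P=\frac{\mathbb E\ln\sum_xe^{H_B+\beta\lambda\mathcal M(u)}}{\beta\lambda\ell^2}.\tag{10}$$

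*Step 3: A fixed mirror image gains little.* For a deterministic function $v$ on $B$, put

$$Z(v)=\sum_x\exp\{H_B+\beta\lambda(\mathcal M(u)-\mathcal M(u-v))\}.$$

The added term is affine in $u$. Use the corresponding Gibbs law on $B$, and its mirror versions independently on the other squares, as a trial law for $Z^0_\Lambda$. Let $u_0$ be the mean of $u$ under this law and $\Phi$. Different squares are independent, so the mean cross term in (8) tends to $\beta\lambda\mathcal M(u_0)$ per square. The variational principle gives

$$\beta\lambda\ell^2P\ge\mathbb E\ln Z(v)+\beta\lambda\mathcal M(u_0-v)-C\beta\lambda\ell\ge\mathbb E\ln Z(v)-C\beta\lambda\ell.\tag{11}$$

*Step 4: Few images suffice.* Divide $B$ into blocks of dyadic side $r\le\ell$, and let $\bar u,\bar n$ be the block averages of $u,n$. Let $\mathcal V$ be the set of block-constant functions with values in $\{0,1/r,\dots,2\}$. Then $\ln|\mathcal V|\le C(\ell/r)^2\ln\ell$. To a state $x$, assign $v_x=\min(2,\lfloor r\bar u\rfloor/r)$. We have $0\le\bar u-v_x\le1/r+(\bar n-2)_+$, so

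$$\mathbb E\max_x\mathcal M(\bar u-v_x)\le C\ell^2/r^2 .$$

The function $u-\bar u$ has mean zero on each block and is bounded by $n+\bar n$. Use the bound on $k_0$ for touching blocks and the bound on $\nabla k_0$ for the others. This gives

$$\mathbb E\max_x\mathcal M(u-\bar u)\le C\ell\int|z|^{1-\alpha}\min(1,r/|z|)\,dz\le C\ell r^{1-s}.$$

It follows that

$$\beta\lambda\ell^2\hat P\le\ln|\mathcal V|+\mathbb E\max_{v\in\mathcal V}\ln Z(v)+C\beta\lambda(\ell r^{1-s}+\ell^2/r^2).\tag{12}$$

*Step 5: Concentration.* Remove all links from every cell with $n>4\ln\ell$. Since $\mathbb Ee^n\le e^{e-1}$, some cell of $B$ is affected with probability at most $C\ell^{-2}$. The removal changes each $\ln Z(v)$ by at most $C\beta\lambda\int_B(n+n^2)$. By the Cauchy–Schwarz inequality, the largest change has mean at most $C\beta\lambda\ell$.

After the removal, one link changes $\ln Z(v)$ by at most $C\beta\ln\ell$. So each of the $\ell^2$ independent cells changes it by at most $C\beta\lambda\ln^2\ell$. The bounded-differences inequality and a union bound give

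$$\mathbb E\max_v\ln Z(v)\le\max_v\mathbb E\ln Z(v)+C\beta\lambda\,\ell\ln^2\ell\,\sqrt{\ln|\mathcal V|}.$$

Together with (11) and (12), this bounds the right side of (10) by $C(r^{-1}\ln^3\ell+r^{1-s}/\ell)$. Take $r$ within a factor 2 of $\ell^{1/(2-s)}$, and define $\delta$ by

$$4\delta=\frac1{2-s}-s=\frac{(1-s)^2}{2-s}>0 .$$

The integral in (10) is then at most $C\ell^{-s-3\delta}$.

*Step 6: Summing over scales.* Some $\omega\le\ell^{-1-\delta}$ must satisfy $\|[u-g_\omega*u]_B\|\le C\ell^{-\delta}$. Translating $g_\omega$ by $\ell$ changes it by at most $C\omega\ell$ in $L^1$. Hence adjacent squares satisfy $\|[u]_B-[u]_{B'}\|\le C\ell^{-\delta}$. The same bound follows for $B$ and its dyadic parent. Sum over all larger scales. By ergodicity, the averages over growing squares converge to $\rho^b$, which proves the lemma. ∎

*Proof of Theorem 2.* Take $\ell$ of order $\lambda^{1/8}$ in Lemmas 3 and 4. Since $[u]_B=[\sigma\nu]_B$, we get $\mathbb E[(\sigma-\rho^b)^2]_B\to0$. The functions $f$ are equicontinuous, so

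$$f(\rho^b)\ge f^*-e_\lambda\qquad(b=0,1),\tag{13}$$

where $0<e_\lambda\to0$ uniformly in $\beta\ge1$ and $|\eta|\le1$.

Let $f_0$ be $f$ at $\eta=0$, with maximum $f_0^*$. If $\eta>0$ and $\rho\le\frac12$, then $f^*-f(\rho)\ge\eta(\rho_A-\frac12)$. Also, $\rho_A$ increases with $\beta$. Put $\eta_\lambda=2e_\lambda/(\rho_A(\beta_0)-\frac12)$. By (13), both fractions exceed $\frac12$ at $\eta=\eta_\lambda$. In the same way, both are below $\frac12$ at $\eta=-\eta_\lambda$.

Let $\eta_c=\inf\{\eta:\rho^1\ge\frac12\}$, so that $|\eta_c|\le\eta_\lambda$. One-sided continuity gives $\rho^0\le\frac12\le\rho^1$ at $\eta_c$. There, (13) gives $f_0(\rho^b)\ge f_0^*-e_\lambda-\eta_\lambda$.

The function $f_0$ is jointly continuous in $(\rho,1/\beta)$ on $[0,1]\times[0,1/\beta_0]$. It has exactly one maximizer on each half of $[0,1]$. By compactness, $\rho^0-\rho_L$ and $\rho^1-\rho_A$ tend to zero uniformly. ∎

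## Appendix D: Proof of Theorem 3

We use multiscale contours as in [17], [13], and coarse-graining as in [18], [11]. The principle that the phase with the larger pressure is stable comes from Pirogov–Sinai theory [19]. Steps 1, 2 and 6 replace the symmetry used in [11], [12].

We may take $\varepsilon$ small, and we keep $|\eta|\le\varepsilon$. The symbol $o(1)$ refers to $\beta\to\infty$, which forces $\lambda\to\infty$. It is uniform in $q$, $\eta$ and the size of the region.

Under $\mu^b_\Lambda$, call link $i$ a *defect* if $x_i\ne b$. Put

$$\varsigma_b=1-2b,\qquad h_i=h+\tfrac12\sum_{j\ne i}J_{ij},\qquad h(D)=\sum_{i\in D}h_i,\qquad Q(D)=J(D,\Phi\setminus D).$$

A defect set $D\subset\Phi_\Lambda$ has probability $e^{H^b(D)-G^b(\Lambda)}$, where

$$H^b(D)=\varsigma_bh(D)-\tfrac12Q(D),\qquad G^b(U)=\ln\sum_{D\subset\Phi_U}e^{H^b(D)} .$$

For disjoint sets, $H^b(D\cup D')=H^b(D)+H^b(D')+J(D,D')$. Thus $G^b$ is nonnegative, increasing and superadditive.

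Index the cells by $y,z\in\mathbb Z^2$, with the sup norm, and write $k_{yz}$ for $k(U,U')$ when $U,U'$ are the cells $y,z$. Put $\nu_y=|\Phi_y|/\lambda$ and

$$\zeta_y=\frac1\lambda\Big(1+\sup_v\Big|\sum_{i\in\Phi_y}v(Y_i)-\lambda\int_yv\Big|\Big),\qquad\chi_y=\zeta_y+\zeta_y^2,$$

where $v$ ranges over 1-Lipschitz functions bounded by 1. The $\zeta_y$ are i.i.d., and $|\nu_y-1|\le\zeta_y\le\nu_y+2$. As $\lambda\to\infty$, they tend to zero in probability, and each exponential moment stays bounded. By (5), for $i\in\Phi_y$,

$$\Big|J(i,\Phi_z\setminus i)-\beta\int_zk(Y_i-\cdot)\Big|\le C\beta k_{yz}\zeta_z,\qquad|h_i-\beta\eta|\le C\beta\sum_zk_{yz}\zeta_z.\tag{14}$$

Summing over $i$ and using $\zeta_y$ gives, for $y\ne z$,

$$|J(\Phi_y,\Phi_z)-\beta\lambda k_{yz}|\le C\beta\lambda k_{yz}(\chi_y+\chi_z).\tag{15}$$

### Step 1: A continuity argument

Let $\Lambda$ be the centered square of real side $t\ge1$. Let $d^b(t,\eta)$ be the supremum, over all translates of the unit square, of the mean number of defects in it under $\Phi$ and $\mu^b_\Lambda$, divided by $\lambda$. Both functions are continuous by dominated convergence, and nondecreasing in $t$. In $\eta$, $d^0$ is nondecreasing and $d^1$ is nonincreasing. Put

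$$P^b=\frac{\mathbb EG^b(\Lambda)}{\beta\lambda|\Lambda|},\qquad\Pi=\eta+P^1-P^0 .$$

**Claim.** *Let $\varepsilon$ be small and then $\beta$ large, independently of $t$. Suppose that $d^0,d^1\le\varepsilon$. Then:*

*(a) if $|\eta|=\varepsilon$, then $\Pi$ has the sign of $\eta$;*

*(b) if $\varsigma_b\Pi\le0$, then $d^b<\varepsilon$.*

We first deduce the theorem. Let $d(t)=\min_{|\eta|\le\varepsilon}\max(d^0,d^1)$, a continuous function. Take $t=1$ and $\eta=0$. By (14) and $Q(D)\ge J(D,\Phi_{\Lambda^c})$, with probability $1-o(1)$ every $D\subset\Phi_\Lambda$ has $H^b(D)\le-\kappa\beta|D|$. On this event, Jensen's inequality gives $\mu^b_\Lambda(|D|)\le|\Phi_\Lambda|e^{1-\kappa\beta}$. Hence $d(1)<\varepsilon$.

Suppose that $d(t)=\varepsilon$ for some $t$. The values $\eta\in[-\varepsilon,\varepsilon]$ with $d^0,d^1\le\varepsilon$ form a nonempty closed interval. At its right end, $\eta=\varepsilon$ or $d^0=\varepsilon$, so $\Pi>0$ by the Claim. At its left end, $\Pi<0$. Thus $\Pi$ vanishes somewhere in the interval. There, (b) gives $d^0,d^1<\varepsilon$, a contradiction.

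So $d(t)<\varepsilon$ for all $t$. The intervals are therefore nonempty, and they are nested. At a common point, letting $t\to\infty$ gives $\rho^0\le\varepsilon$ and $\rho^1\ge1-\varepsilon$.

It remains to prove the Claim. Rescale lengths by a factor between 1 and 2 so that $\Lambda$ consists of $\ell\times\ell$ cells. This changes only constants. Since $G^b(\Lambda)$ is the entropy of $\mu^b_\Lambda$ plus the mean of $H^b$, (14) gives

$$0\le P^b\le1/\beta+C\varepsilon^2+C\,\mathbb E\chi_0<\varepsilon .$$

This proves (a). The remaining steps prove (b).

### Step 2: Mean free energies

Let $g(U)=\mathbb EG^b(U)/(\beta\lambda)$, for either $b$. We show that every union of cells $U\subset\Lambda$ satisfies

$$\big|g(U)-P^b|U|\big|\le C\varepsilon\operatorname{Per}(U).\tag{16}$$

For disjoint $U,U'\subset\Lambda$, Jensen's inequality bounds $G^b(U\cup U')-G^b(U)-G^b(U')$ by the mean of $J(D\cap\Phi_U,\Phi_{U'})$ under $\mu^b_{U\cup U'}$. Defects increase stochastically with the region, and $\nu_z\le1+\zeta_z$. The hypothesis of the Claim therefore gives

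$$0\le g(U\cup U')-g(U)-g(U')\le C\varepsilon\,k(U,U').\tag{17}$$

Adding a cell $y$ to $U$ raises $G^b$ by $\ln\mu^b_U\big(\sum_{D'\subset\Phi_y}e^{H^b(D')+J(D,D')}\big)$, which increases with $U$. Add the cells of $\Lambda$ in a fixed order, and let $m_y$ be the increments of $g$. Then $g(U)\le\sum_{y\in U}m_y$, with equality for $U=\Lambda$.

Let $U'$ be a uniformly random cyclic shift of $U$ inside $\Lambda$, and let a bar denote the average over shifts. The last inequality gives $\overline{g(U')}\le P^b|U|$ and $\overline{g(\Lambda\setminus U')}\le P^b(|\Lambda|-|U|)$. With (17),

$$\big|\overline{g(U')}-P^b|U|\big|\le C\varepsilon\,\overline{\operatorname{Per}(U')} .$$

The shift cuts $U$ into at most four pieces and translates them. Let $\omega$ be the sum of $k_{yz}$ over pairs of cells of $U$ in different pieces. The perimeters of the pieces sum to at most $\operatorname{Per}(U)+2\omega$. This sum bounds $\operatorname{Per}(U')$. By (17) and translation invariance, $C\varepsilon$ times this sum bounds $|g(U')-g(U)|$. Finally,

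$$\bar\omega\le|U|\sum_zk_{0z}\min(1,2|z|/\ell)\le C\sum_zk_{0z}|U\setminus(U-z)|=C\operatorname{Per}(U),$$

because each chain $y,y+z,\dots$ leaves $\Lambda$ within $\lceil\ell/|z|\rceil$ steps. This proves (16).

### Step 3: Contours

Let $\sigma_y$ be the fraction of defects among the links of cell $y$, with $\sigma_y=0$ if it has none. Let $\phi$ be a small constant, to be fixed before $\varepsilon$, and put $M=\phi^{-2}$. Take any cell as the origin, and suppose that $\sigma_0>\phi$.

Let $F=\{y:\sigma_y>\frac12\}$. Mark each cell with $\phi<\sigma_y<1-\phi$, and both cells adjacent to each boundary edge of $F$. Start with the marked cells as singleton clusters. As long as possible, merge two clusters $\Gamma,\Gamma'$ whose distance is at most $M\min(|\Gamma|,|\Gamma'|)^2$.

Boundary edges that share a vertex belong to the same final cluster. So the edges of a cluster $\Gamma$ form an even graph, which bounds a unique finite set $F_\Gamma$. The set $F$ is the symmetric difference of the sets $F_\Gamma$. At most $|\Gamma|$ rows and $|\Gamma|$ columns meet $F_\Gamma$. Hence $V_\Gamma=\Gamma\cup F_\Gamma$ has at most $2|\Gamma|^2$ cells, all within distance $|\Gamma|$ of $\Gamma$.

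Some $V_\Gamma$ contains the origin. Choose such a cluster of maximal size $n=|\Gamma|$, breaking ties by a fixed rule. Put $U=F_\Gamma\setminus\Gamma$, a subset of $\Lambda$. We call $(\Gamma,U)$ the *contour*, and $L=n+\operatorname{Per}(U)$ its *length*. Define $\tau=\sigma$ on $\Gamma$, $\tau=1$ on $U$, and $\tau=0$ elsewhere. Put

$$\mathcal P=\sum_{y,z}k_{yz}\tau_y(1-\tau_z),\qquad a_y=\sum_zk_{yz}|\tau_z-\tau_y| .$$

Then $\sum_{y\notin\Gamma}a_y\le2\mathcal P$. We claim that, with $C$ independent of $\phi$,

$$L\le C\mathcal P/\phi,\qquad\sum_{y\notin\Gamma}|\sigma_y-\tau_y|\,a_y\le C\phi\mathcal P.\tag{18}$$

Each cell of $\Gamma$ contributes at least $\kappa\phi$ to $\mathcal P$, and $\operatorname{Per}(U)\le\mathcal P+n$. This gives the first bound. For the second, note that $|\sigma-\tau|\le\phi$ outside the sets $V_{\Gamma'}$ with $\Gamma'\ne\Gamma$. It remains to sum $a_y$ over these sets.

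Suppose first that $|\Gamma'|\le n$ and $2^i\le|\Gamma'|<2^{i+1}$. Choose the cell of $V_{\Gamma'}$ where $a$ is largest. It lies at distance at least $M4^i/2$ from $\Gamma$, and $\tau$ is constant within that distance. By (5), $a$ varies by a bounded factor on the ball of radius $M4^i/8$ around it. For a given $i$, these balls are disjoint. Such clusters therefore contribute at most $C\mathcal P\sum_i4^i/(M^216^i)\le C\phi\mathcal P$.

Suppose next that $|\Gamma'|>n$. The $Mn^2$-neighborhood of $\Gamma$ is connected, avoids $\Gamma'$, and contains the origin. By maximality, the origin is not in $V_{\Gamma'}$, so the neighborhood avoids $V_{\Gamma'}$. All such clusters together contribute at most $C|V_\Gamma|/(Mn^2)\le C\phi^2\le C\phi\mathcal P$. This proves (18).

We also need to count contours. From here on, constants may depend on $\phi$. Let $m\le n$, and join cells of $\Gamma$ whose distance is at most $Mm^2$. Each component has at least $m$ cells. Otherwise, the first merge between that component and the rest of $\Gamma$ would have had distance at most $Mm^2$. Hence each cell of $\Gamma$ has $m$ cells of $\Gamma$ within distance $Mm^3$.

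Let $\Gamma_j$ be the set of dyadic squares of level $j$, meaning side $2^j$, that meet $\Gamma$. It follows that $|\Gamma_j|\le C(1+n2^{-j/3})$, and that $\Gamma$ lies within distance $2Mn^3$ of the origin. Descend from a level of order $\ln2n$, using four bits per square. Given $n$, this describes $(\Gamma_i)_{i\ge j}$ with at most

$$r_j=C(\ln2n+n2^{-j/3})\tag{19}$$

bits. Since $\Gamma$ and $F\cap\Gamma$ determine $U$, there are at most $e^{Cn}$ contours with $|\Gamma|=n$.

### Step 4: Irregular cells

Call a pair $(y,z)$ *cut* unless both cells lie in $U$ or both lie outside $V_\Gamma$. Let $e_y$ be the sum of $k_{yz}$ over cut pairs $(y,z)$, and put $W=\sum_ye_y\chi_y$. We have $\sum_ye_y\le2L$ and $e_y\le\min(1,C/\operatorname{dist}(y,\Gamma))$. We show that, with probability $1-o(1)$,

$$W\le C\varepsilon L\quad\text{for every contour.}\tag{20}$$

Fix a large number $T$. If $e_y\zeta_y\le1$, then $e_y\chi_y\le1+\zeta_y$. So for large $\lambda$,

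$$\mathbb E\exp\{Te_y\chi_y\mathbf 1(e_y\zeta_y\le1)\}\le1+Te_y\,\mathbb E\big[\chi_ye^{T(1+\zeta_y)}\big]\le\exp(e_y).$$

These cells contribute more than $\varepsilon L$ with probability at most $e^{(2-T\varepsilon)L}$. The sum over contours tends to zero as $T\to\infty$.

Each remaining cell has $2^i\le\zeta_y<2^{i+1}$ for some $i\ge0$, and lies within distance $C2^i$ of $\Gamma$. Put $r=r_{9i}$. Given $n$, these cells lie in a region of at most $C4^{9i}r$ cells, determined by $\Gamma_{9i}$. There are at most $2^r$ such regions.

For large $\lambda$, we have $\mathbb P(\zeta_y\ge2^i)\le e^{-T2^i}$ for all $i$. Let $m=\lceil\varepsilon r2^{-i}\rceil$. A given region holds $m$ or more such cells with probability at most

$$\big(C4^{9i}re^{-T2^i}/m\big)^m\le e^{-T2^im/2}\le e^{-T(\varepsilon r+2^i)/4}.$$

The sum over regions, $i$ and $n$ also tends to zero as $T\to\infty$. Outside these events, each count is below $\varepsilon r2^{-i}$. It vanishes unless $2^i\le r_{9i}$, which forces $2^i\le C(\ln2n+n^{1/4})$. Summing over such $i$, the contribution to $W$ is at most $C\varepsilon\sum2^i(\ln2n+n8^{-i})\le C\varepsilon n$. This proves (20).

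### Step 5: Fluctuations of the free energy

Put $\Psi^1=G^1(\Lambda)$ and $\Psi^0=G^0(\Lambda)-H^0(\Phi_\Lambda)$. In both cases, $\Psi^b=-\ln\mu^b_\Lambda(\text{all links in }\Lambda\text{ are busy})$. Let $X(U)$ be any of the four quantities

$$\mathbb E[\Psi^b\mid\Phi_U]-\mathbb E\Psi^b,\qquad\Psi^b-\mathbb E[\Psi^b\mid\Phi_{U^c}]\qquad(b=0,1).$$

We show that, with probability $1-o(1)$,

$$|X(U)|\le C\varepsilon\beta\lambda L\quad\text{for every contour.}\tag{21}$$

*Effect of one link.* For every $\Phi$, the $\mu^b_\Lambda$-mean number of idle links in a cell of $\Lambda$ is at most $C\lambda$. To see this, suppose that the cell has $N\ge C\lambda$ links, of which $m$ are idle. Making them busy raises the log-weight by at least $m(\kappa\beta N/\lambda-\beta)\ge m(1+N/\lambda)$. So the mean of $e^m$ is at most $\exp(Ne^{-N/\lambda})\le e^\lambda$.

Add a link at a point $y$. If $b=0$ and $y\notin\Lambda$, nothing changes. Otherwise $\Psi^b$ changes by

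$$\ln\mu^b_\Lambda\big(e^{-J(y,D)}+\mathbf 1(y\in\Lambda)e^{-h-I}\big),$$

where $D$ is the set of idle links in $\Lambda$, and $I\ge0$ is the value of $I_y$ when all links in $\Lambda$ are busy. By Jensen's inequality and the bound on idle links, the change has absolute value at most $C\beta$.

Wu's inequality [22] states the following. If one added point changes a function of a Poisson process with $m$ expected points by at most $a$, then the function deviates from its mean by more than $v$ with probability at most $2\exp\{-\frac v{2a}\ln(1+\frac v{am})\}$. Apply it conditionally on the other points, once in $U\setminus U'$ and once in $U'\setminus U$. For fixed sets with $|U\triangle U'|=V$ and any $N\ge1$, we get

$$\mathbb P\big(|X(U)-X(U')|>\varepsilon\beta\lambda(\sqrt{VN}+N)\big)\le4e^{-\kappa\lambda\varepsilon^2N}.\tag{22}$$

*An isoperimetric bound.* Call a dyadic square $B$ of level $j(B)\ge1$ *split* if $U$ fills a fraction of it in $[\frac18,\frac78]$. Let $\operatorname{gap}(B)$ be the smaller of $j(B)$ and the number of levels up to its next split ancestor, taken as infinite if there is none. Then

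$$\sum_{B\text{ split}}2^{j(B)}\operatorname{gap}(B)\le C\operatorname{Per}(U).\tag{23}$$

To prove this, let $E_i(B)$ be $8^{-i}$ times the number of pairs in $(B\cap U)\times(B\setminus U)$ at distance less than $2^{i+1}$. Since $\alpha=3$, we have $\sum_iE_i(\mathbb Z^2)\le C\operatorname{Per}(U)$.

Let $B$ be split, let $i<j=j(B)$, and put $m=2^{j-i}$. Pick one uniform cell from each level-$i$ subsquare of $B$. The picks that lie in $U$ form a subset $A$ of an $m\times m$ grid, and $\mathbb E[|A|(m^2-|A|)]\ge\kappa m^4$. Joining pairs by a row and a column shows that $A$ has at least $\kappa|A|(m^2-|A|)/m^3$ boundary edges inside the grid. Taking means gives $E_i(B)\ge8^{-i}16^i\kappa m=\kappa2^j$.

Use this bound with $i=\lfloor l/2\rfloor$ for each integer $l$ in $[j(B),j(B)+\operatorname{gap}(B))$. The squares that use a given $l$ are disjoint. Summing over $l$ gives (23).

*Chaining.* Let $U_j$ be the union of the level-$j$ squares that are more than half filled by $U$. A square that is not split has the same majority as its four children. Let $j_*$ be the highest level of a split square, which exists unless $U$ is empty. Then $U_0=U$ and $U_{j_*}=\emptyset$. The sets $U_{j-1}$ and $U_j$ differ only within split squares of level $j$.

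For $1\le j\le j_*$, the pair $(U_{j-1},U_j)$ is determined by the split squares of level at least $j$ and the majorities of their children. Encode $j$, $n$ and $(\Gamma_i)_{i\ge4j}$. Attach each such split square $B$ to its next split ancestor, if that ancestor is at most $j(B)$ levels up. Otherwise attach it to its ancestor of level $4j(B)$. That ancestor has already been encoded, because every split square meets $\Gamma$. Listing $B$ under its ancestor takes $O(\operatorname{gap}(B))$ bits. This gives a prefix-free code whose word lengths satisfy

$$N_j\le C\Big(r_{4j}+\sum_{B\text{ split},\,j(B)\ge j}\operatorname{gap}(B)\Big),\qquad|U_{j-1}\triangle U_j|\le4^jN_j .$$

Apply (22) to every codeword, with $N$ equal to its length. By Kraft's inequality, the total failure probability is $o(1)$. Outside the failure event, (19) and (23) give

$$|X(U)|\le2\varepsilon\beta\lambda\sum_{j\le j_*}2^jN_j\le C\varepsilon\beta\lambda\big(2^{j_*}\ln2n+n+\operatorname{Per}(U)\big).$$

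By (23), $j_*2^{j_*}\le CL$. Since $n\le L$, it follows that $2^{j_*}\ln2n\le CL$. This proves (21).

### Step 6: The contour estimate

Assume $\varsigma_b\Pi\le0$, put $b'=1-b$, and let $\Phi$ satisfy (20) and (21). Write $\mathcal O$ for any quantity bounded by $C\varepsilon\beta\lambda L$. For a defect set $D$ with contour $(\Gamma,U)$, put

$$D_*=\Phi_U\cup(D\cap\Phi_\Gamma),\qquad D_1=D\setminus D_*,\qquad D_2=D_*\setminus D .$$

Expand the quadratic form $Q$ at $\mathbf 1_D=\mathbf 1_{D_*}+\mathbf 1_{D_1}-\mathbf 1_{D_2}$, and drop the term $J(D_1,D_2)$. This gives

$$H^b(D)\le\varsigma_bh(D_*)-\tfrac12Q(D_*)+H^b(D_1)+H^{b'}(D_2)+J(D_*,D_1)+J(D_2,\Phi\setminus D_*).$$

Only cut pairs of cells contribute to $Q(D_*)$ and to the last two terms. Replacing $\nu_y\nu_z$ by 1 in them therefore costs $\mathcal O$. So $Q(D_*)\ge\kappa\beta\lambda\mathcal P+\mathcal O$. By (18), the last two terms sum to at most $C\phi\beta\lambda\mathcal P+\mathcal O$. These two constants do not depend on $\phi$. Also, $h(D_*)=h(\Phi_U)+\mathcal O$ by (14).

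Fix $\phi$ small. Sum over $D_1$, $D_2$, and the at most $e^{2\lambda L}$ choices of $D\cap\Phi_\Gamma$. We obtain

$$\ln\mu^b_\Lambda(\text{the contour is }(\Gamma,U))\le\Delta-\kappa\beta\lambda L+2\lambda L+\mathcal O,\tag{24}$$

where

$$\Delta=\varsigma_bh(\Phi_U)+G^{b'}(U)+G^b(\Lambda\setminus U)-G^b(\Lambda).$$

To bound $\Delta$, note that $G^0$ of a region depends only on the links in it. The function $G^1$ depends on the links across the boundary of $U$ only through the sums controlled in (14). So, for either phase, averaging $G(U)$ over $\Phi_{U^c}$ changes it by $\mathcal O$, and so does averaging $G(\Lambda\setminus U)$ over $\Phi_U$. Since $\mathbb E\chi_0\le\varepsilon$, the same holds when the other side has been averaged first.

Take conditional expectations in $G(U)+G(\Lambda\setminus U)\le G(\Lambda)$. Using (17) in the second line, we get

$$G^b(\Lambda\setminus U)\le\mathbb E[G^b(\Lambda)\mid\Phi_{U^c}]-\mathbb EG^b(U)+\mathcal O,$$

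$$G^{b'}(U)\le\mathbb E[G^{b'}(\Lambda)\mid\Phi_U]-\mathbb EG^{b'}(\Lambda)+\mathbb EG^{b'}(U)+\mathcal O .$$

Insert these bounds in $\Delta$, and write $G^1(\Lambda)=\Psi^1$ and $G^0(\Lambda)=\Psi^0+H^0(\Phi_\Lambda)$. By (21), the terms in $\Psi^0$ and $\Psi^1$ contribute $\mathcal O$. For the remaining term, we have

$$H^0(\Phi_\Lambda)=H^0(\Phi_U)+H^0(\Phi_{\Lambda\setminus U})+J(\Phi_U,\Phi_{\Lambda\setminus U}),\qquad H^0(\Phi_U)=h(\Phi_U)-\tfrac12J(\Phi_U,\Phi_{U^c}).$$

By (15), both $H^0(\Phi_\Lambda)-\mathbb E[H^0(\Phi_\Lambda)\mid\Phi_{U^c}]$ and $\mathbb E[H^0(\Phi_\Lambda)\mid\Phi_U]-\mathbb EH^0(\Phi_\Lambda)$ equal $h(\Phi_U)-\beta\lambda\eta|U|+\mathcal O$. For either $b$, this cancels the term $\varsigma_bh(\Phi_U)$ in $\Delta$. By (16),

$$\Delta\le\varsigma_b\beta\lambda\eta|U|+\mathbb EG^{b'}(U)-\mathbb EG^b(U)+\mathcal O=\varsigma_b\beta\lambda\Pi|U|+\mathcal O\le C\varepsilon\beta\lambda L .$$

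For small $\varepsilon$ and large $\beta$, the right side of (24) is thus at most $-\kappa\beta\lambda n$. Sum over the at most $e^{Cn}$ contours of each size. Under the joint law of $\Phi$ and $\mu^b_\Lambda$, this gives $\mathbb P(\sigma_y>\phi)=o(1)$, uniformly in $y$.

By Markov's inequality, the event $\sum_zk_{yz}(\sigma_z+\zeta_z)\le2\phi$ has probability $1-o(1)$. Given the other links, the log-odds that $i\in\Phi_y$ is a defect are

$$\varsigma_bh_i-\tfrac12\sum_{j\ne i}J_{ij}+J(i,D\setminus i).$$

On that event, (14) bounds this by $\beta(\varepsilon-\frac12+C\phi)$, with $C$ independent of $\phi$. For small $\phi$ and $\varepsilon$, this is at most $-\beta/4$. The mean number of defects in a cell is therefore at most $\lambda(e^{-\beta/4}+o(1))$. Hence $d^b<\varepsilon$, which proves (b) and the theorem. ∎

## Appendix E: Proofs of Lemma 2 and Theorem 4

*Lemma 2.* Take $b=0$; the other case is symmetric. By comparison with the frozen chains, the long-run busy fraction of link $i$ is almost surely at least $\rho_i=\mu^0(x_i)$, from any initial state. In the stationary process with law $\mu^0$, this fraction has mean $\rho_i$, so it equals $\rho_i$. The process started empty lies below that process, so it has the same fraction. In a monostable network, monotonicity extends this to all initial states.

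Link $i$ therefore accepts and delivers updates at rate $\xi(1-\rho_i)>0$. The age just before a delivery is the service time of the previous update plus the time since that update was delivered. Up to time $t$, these ages sum to $\rho_it+t+o(t)$. This gives the formula for link $i$. Weighting by the delivery rates and applying the spatial ergodic theorem gives (2). ∎

*Theorem 4.* Parts 1 and 2 follow from (2), Lemma 1 and Theorems 1–3.

For part 3, $f$ has a unique maximizer $\rho_*$ when $\eta\ne0$. It increases from 0 to $\rho_L$ as $\eta$ increases to 0, and it exceeds $\rho_A$ when $\eta>0$. Lemma 3 gives $\rho^b\to\rho_*$. Substituting $\xi=qe^{-K-\beta\rho_*}\rho_*/(1-\rho_*)$ and $\lambda cR^2q\to\beta$ in (2) gives (4).

The right side of (4) decreases in $\rho_*$ while $\beta\rho_*(1+\rho_*)<1$, and increases afterwards. For $\beta\ge5$, we have $f_0'(0.15)<0$, so $\rho_L<0.15$. From $f_0'(\rho_L)=0$,

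$$\beta\rho_L(1+\rho_L)=\frac{2\rho_L(1+\rho_L)}{1-2\rho_L}\ln\frac{1-\rho_L}{\rho_L}<0.86,$$

because this expression is increasing on $(0,0.15]$. So the limit (4) decreases for $\eta<0$ and increases for $\eta>0$. By (2), it jumps upward at $\eta=0$. ∎
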